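# Optimal photometry of crowded point sources: Joint fits to band-limited images of Poisson star fields asymptotically attain the Cramér–Rao bound whenever it is finite

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint determination of fluxes, positions and background on a photon-counting array when the number of stars is proportional to the number of pixels. The stars form a Poisson field of density $\rho$ in $d$ dimensions, and their fluxes have a density on a known interval bounded away from zero and infinity. The pixel response is known and Nyquist sampled, with a passband of volume $W$ and a transfer function that is smooth outside a closed null set. The Cramér–Rao lower bound (CRLB) of a star is then finite exactly when $\rho<W/(d+1)$.

Our main result is that the bound is attained throughout this range. Consider the global stochastic weighted least-squares fit, or the global maximum likelihood fit, with the number of stars suitably capped or penalized. As the exposure and the detector grow, the former at most polynomially in the latter, the flux and position errors of a typical star become Gaussian with exactly the CRLB covariance. No minimum separation and no input catalogue are needed. The proof rests on a stability theorem: any catalogue that reproduces the image, and has asymptotically no more stars than the true one, has typical errors of the same order as its image error. The results are asymptotic and do not provide a fast algorithm.

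## 1. Introduction

Vicuña et al. (2023) studied the simultaneous estimation of the flux of a star and the background under it. They computed the CRLB for this pair. Through Taylor expansions and simulations, they found that the maximum likelihood (ML) estimator and a least-squares estimator weighted by the observed counts (stochastic weighted least squares, SWLS) both come very close to it. Their work continues that of Fessler (1996), Mendez et al. (2014) and Espinosa et al. (2018). It assumes that the position of the star is known and that no other star lies in the aperture.

The case for joint inference is strongest when stars overlap, and simultaneous fitting has long been used in that situation (Stetson 1987). Its optimality does not follow from classical likelihood theory, for three reasons. First, the number of parameters grows in proportion to the data, a regime in which ML can fail (Neyman & Scott 1948). Second, a large random field contains arbitrarily tight blends, so the smallest eigenvalue of the Fisher matrix per unit exposure tends to zero. Third, the cost is not convex, and a quite different catalogue might fit the image equally well.

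In astronomy, crowding is usually assessed by treating unresolved neighbours as noise (Scheuer 1957; Condon 1974; Basu 2026) or by simulation (Hogg 2001). Super-resolution theory gives recovery guarantees under separation or regularity conditions (Donoho 1992; Candès & Fernandez-Granda 2014; Morgenshtern & Candès 2016), or for a fixed cluster of sources (Poon & Peyré 2019). For such a cluster, Wen et al. (2026) relate the order of the Bayes risk to a capped CRLB. We know of no earlier proof that an estimator attains the CRLB in an unseparated field of positive density.

We prove that, in the model of Section 2, the joint SWLS and ML fits attain the CRLB asymptotically, including its constant, at every density at which it is finite. Although a global fit must also find the stars, this costs nothing to first order for a typical star.

Several ideas come from elsewhere. We count dimensions per pixel in the spirit of Landau (1967), using von Neumann dimension and mass transport (Lück 2002; Lyons & Peres 2016). We measure the information in an image through the identity of Guo, Shamai & Verdú (2005), following the information-dimension approach of Wu & Verdú (2012). Our interpolation lemma and our exclusion of false catalogues are analogues of results on general double points and secant varieties (Alexander & Hirschowitz 1995; Chiantini & Ciliberto 2002).

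Section 2 describes the model. Section 3 determines when the CRLB is finite. Section 4 gives the stability theorem, and Section 5 the optimality of SWLS and ML. Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. The Crowded-Field Estimation Problem

Lengths are measured in pixels. Let $d\ge1$, and let $m=d+1$ be the number of parameters of a star. Pixel $i\in\mathbb Z^d$ occupies $Q_i=i+[-\frac12,\frac12)^d$. The frame $\Lambda=\{1,\dots,L\}^d$ has $N=L^d$ pixels.

The sky $\Pi$ is a Poisson process of points $\vartheta_k=(F_k,x_k)$, with $x_k\in\mathbb R^d$ and intensity $\rho\,p(F)\,dF\,dx$. We write $X$ for its set of positions. Only the $n$ stars that fall on the frame contribute light. Let $\mu$ be the measure with mass $F_k$ at each of their positions. Given the sky, the counts at exposure $t$ are independent, with

$$
I_i\sim\mathrm{Poisson}(t\lambda_i),\qquad \lambda_i=B+\int g(i-x)\,d\mu(x),\qquad i\in\Lambda. \tag{1}
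$$

Here $B$ is a homogeneous background and $g$ is the point spread function (PSF) integrated over a pixel. The formula defines $\lambda_i$ for all $i\in\mathbb Z^d$. The standardized noise is

$$
z_i=\frac{I_i-t\lambda_i}{\sqrt{t\lambda_i}}.
$$

### 2.2. The Inference Task

A *candidate* consists of a background $B'\ge0$ and a finite list of stars on the frame, with fluxes in a known interval $[F_-,F_+]$. It predicts an image $\lambda'$ through Eq. (1). The two costs are

$$
J_{\rm SWLS}=\sum_{i\in\Lambda}\frac{(I_i-t\lambda_i')^2}{\max(I_i,1)},\qquad
J_{\rm ML}=2\sum_{i\in\Lambda}\Big(t\lambda_i'-I_i+I_i\log\frac{I_i}{t\lambda_i'}\Big). \tag{2}
$$

Let $J$ be either of them, and let $J_n$ be its minimum over candidates with $n$ stars. An *admissible joint fit* is a random candidate whose number of stars $\hat n$ and cost $\hat J$ satisfy

$$
\hat n\le n+o_P(N),\qquad \hat J\le J_n+o_P(N). \tag{3}
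$$

Corollary 5.2 gives such fits without knowledge of $n$.

We denote the fitted background, measure and image by $\hat B$, $\hat\mu$ and $\hat\lambda$. The estimate $\hat\vartheta_k$ is the fitted star whose position is nearest to $x_k$. A *typical star* is one drawn uniformly from the $n$ true stars.

### 2.3. Model Considerations

The quantities $\rho>0$, $p$, $B$ and $g$ are fixed. We use $\hat g(\xi)=\int g(x)e^{-2\pi \mathrm i\,\xi\cdot x}dx$ and assume the following.

**(A1)** $B>0$, and $p$ is a probability density on $[F_-,F_+]$, where $0<F_-<F_+<\infty$.

**(A2)** The function $g$ is known, continuous, nonnegative and integrable, and it is positive on $[-\frac12,\frac12]^d$. Its passband $\Omega=\{\hat g\ne0\}$ lies in the Nyquist cube $(-\frac12,\frac12)^d$ and has a boundary of measure zero. Outside some closed set of measure zero, $\hat g$ is infinitely differentiable.

We set

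$$
W=|\Omega|,\qquad \rho_c=\frac{W}{d+1}.
$$

For example, (A2) holds for the Airy pattern of a pupil of diameter $D_0$ at wavelength $\ell_0$, on pixels no wider than $\ell_0/2D_0$. In that case $\rho_c=\frac\pi3(D_0/\ell_0)^2$ stars per steradian.

### 2.4. The Cramér–Rao Lower Bound

Let $\bar\lambda_i=B+\sum_kF_kg(i-x_k)$, the sum now running over the whole sky. Define vectors of $\ell^2(\mathbb Z^d)$ by

$$
u_{k,\alpha}(i)=\bar\lambda_i^{-1/2}\,\frac{\partial\bar\lambda_i}{\partial\vartheta_{k,\alpha}},\qquad \alpha=1,\dots,m.
$$

Their Gram matrix is the Fisher matrix per unit exposure. Finite subfamilies are linearly independent, because a nonzero exponential polynomial cannot vanish on $\Omega$.

Take the Fisher matrix of the stars within distance $R$ of $x_k$, and let $\Sigma_k^{(R)}$ be the block of its inverse that belongs to star $k$. Then $\Sigma_k^{(R)}/t$ is the CRLB for an observer who is told the background and all the more distant stars. For a typical star, the corresponding matrix of the finite frame differs from $\Sigma_k^{(R)}$ by $o_P(1)$ as $L\to\infty$, by dominated convergence. The matrices increase with $R$. The *crowded-field CRLB* is $\Sigma_k/t$, where

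$$
\Sigma_k=\lim_{R\to\infty}\Sigma_k^{(R)}. \tag{4}
$$

## 3. CRLB for the Joint Estimation Problem

Let $\mathcal T$ be the closed span of all the $u_{k,\alpha}$, and let $P$ be the orthogonal projection onto it. The following preparatory result identifies the densities at which attaining the bound is a meaningful goal.

**Theorem 3.1.** *Assume (A1) and (A2).*

*(i) If $\rho<\rho_c$, then almost surely $\mathcal T$ contains a unique family $(w_{k,\alpha})$ biorthogonal to $(u_{k,\alpha})$. For every $k$, the matrix $\Sigma_k$ is finite and equals the Gram matrix of $w_k=(w_{k,1},\dots,w_{k,m})$.*

*(ii) If $\rho\ge\rho_c$, then almost surely, for every $k$, all diagonal entries of $\Sigma_k^{(R)}$ tend to infinity.*

The proof is in Appendix A. Part (i) concerns infinitesimal changes of the true catalogue. It does not exclude a distant catalogue with nearly the same image.

## 4. Performance Bounds for Arbitrary Catalogues

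The next result excludes such catalogues and gives the order of the error.

**Theorem 4.1.** *Assume (A1), (A2) and $\rho<\rho_c$. Let $L\to\infty$ and $\delta\to0$, with $\delta\ge L^{-K}$ for some fixed $K>0$. For each $L$, take a random candidate, with any joint law with the sky, such that*

$$
\mathbb E(\hat n-n)_+=o(N),\qquad \mathbb E\sum_{i\in\Lambda}|\hat\lambda_i-\lambda_i|=O(\delta N). \tag{5}
$$

*Then, after $o_P(N)$ stars are removed from each list, $\vartheta_k\mapsto\hat\vartheta_k$ is a bijection between the true and the fitted stars. Moreover, $\hat B\to B$ in probability, and a typical star satisfies*

$$
|\hat\vartheta_k-\vartheta_k|=O_P(\delta).
$$

The proof is in Appendix B.

Interpretation of Theorem 4.1:

- The theorem involves no noise model and no cost function. The candidate may be chosen adversarially, with full knowledge of the sky.
- The error is linear in $\delta$, with no logarithmic loss. Tight blends may be fitted wrongly, but their errors do not spread to typical stars.
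- The main step is a compression argument. Describing the image to accuracy $\delta$ takes about $m\rho\log(1/\delta)$ nats per pixel, which exhausts all the parameters of the candidate. If many fitted stars were away from the true positions, some of their fluxes would be predictable, and the image would have an impossibly short description.

## 5. SWLS and ML Estimators in a Crowded Field

We can now state the main result.

**Theorem 5.1.** *Assume (A1), (A2) and $\rho<\rho_c$. Let $L,t\to\infty$ with $t\le L^K$ for some fixed $K>0$. Take any admissible joint fit for $J_{\rm SWLS}$ or $J_{\rm ML}$. Then the conclusions of Theorem 4.1 hold with $\delta=t^{-1/2}$, and a typical star satisfies*

$$
\sqrt t\,(\hat\vartheta_k-\vartheta_k)=\sum_{i\in\Lambda}w_k(i)\,z_i+o_P(1). \tag{6}
$$

*Consequently,*

$$
\sqrt t\;\Sigma_k^{-1/2}(\hat\vartheta_k-\vartheta_k)\ \Longrightarrow\ \mathcal N(0,\mathrm{Id}_m). \tag{7}
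$$

*The conditional law of the left side, given the sky and $k$, converges in probability to the same limit.*

**Corollary 5.2.** *Under the same assumptions, the following fits are admissible for either cost, and hence satisfy Eq. (7):*

*(a) a global minimizer of $J$ over candidates with at most $\rho N+N^{2/3}$ stars;*

*(b) a global minimizer of $J+\beta\cdot(\text{number of stars})$, provided that $\beta\to\infty$ sufficiently slowly.*

Both proofs are in Appendix C.

Interpretation of Theorem 5.1:

- The limit is specific to each star. The matrix $\Sigma_k$ accounts for its actual neighbours and for their photon noise.
- The benchmark is the limit of bounds for observers who know the background, the number of stars and all distant stars. The joint fit needs none of this information. Fit (b) uses neither $\rho$ nor $p$, although the permitted growth of $\beta$ may depend on the model.
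- The exposure may grow arbitrarily slowly relative to the frame. The theorem therefore covers regimes in which the frame contains very many unresolved blends.
- Exact minimization is unnecessary. By Eq. (3), it suffices to reach the minimum cost per pixel up to $o_P(1)$.

## 6. Summary, Conclusions and Future Work

For Poisson star fields satisfying (A1) and (A2), the joint SWLS and ML fits asymptotically attain the CRLB of a typical star whenever that bound is finite, that is, for all $\rho<W/(d+1)$. The limit is one of large frames and long exposures, with the exposure at most polynomial in the frame size. In this sense, the optimality that Vicuña et al. (2023) found for one isolated star extends to fields in which positions are unknown and the parameters use almost all the degrees of freedom of the image.

### 6.1. Future Work

We give no rate of convergence in Eq. (7), no convergence of moments, and no efficient way to find the global minimum. Undersampled detectors such as those of TESS, and PSFs that are not band-limited, lie outside (A2). Clustered fields and luminosity functions that extend to zero flux also require further work.

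## Appendix A. Proof: The Crowded-Field CRLB

### A.1. Notation

All functions of position are real. All frequency sets are symmetric subsets of the Nyquist cube. By the sampling theorem, we identify $\ell^2(\mathbb Z^d)$ isometrically with the $L^2$ functions whose spectrum lies in that cube. The standard unit vectors are $e_i$.

Let $PW(O)$ be the subspace with spectrum in $O$. For open $O$, let $\mathcal S(O)$ be the set of Schwartz functions whose spectrum is a compact subset of $O$. The *jet* of $f$ at $x$ is $j_xf=(f(x),\nabla f(x))\in\mathbb R^m$, and we put

$$
\mathcal S(O,X)=\{f\in\mathcal S(O):\ j_xf=0\text{ for all }x\in X\}.
$$

Fix an even Schwartz function $\kappa$ with $\kappa(0)=1$ and compact spectrum, and set $\kappa_\epsilon(x)=\kappa(\epsilon x)$. The space $\mathcal S(O)$ is closed under multiplication by polynomials. If $f\in L^2$ has compact spectrum in $O$, then $f\kappa_\epsilon\in\mathcal S(O)$ for small $\epsilon$. Both operations preserve vanishing jets.

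By (A2), there is an open subset $\Gamma$ of the cube, of measure one, that avoids $0$ and $\partial\Omega$ and on which $\hat g$ is smooth. Put $\Omega_0=\Omega\cap\Gamma$. For $a\in\ell^2$, define

$$
a^\flat(x)=\sum_i a_i\,g(i-x).
$$

Its Fourier transform is $\hat a\,\overline{\hat g}$. Thus $a\mapsto a^\flat$ maps $\mathcal S(\Gamma)$ onto $\mathcal S(\Omega_0)$. Every $a\in\mathcal S(\Gamma)$ has $\sum_i a_i=0$.

The stationary field $\bar\lambda$ has all moments, so almost surely it grows at most polynomially. For $a\in\mathcal S(\Gamma)$, the vector $\bar\lambda^{1/2}a$ therefore decays rapidly, and

$$
\big(\langle\bar\lambda^{1/2}a,u_{k,\alpha}\rangle\big)_\alpha=\big(a^\flat(x_k),\,F_k\nabla a^\flat(x_k)\big). \tag{8}
$$

The conditions that we impose on configurations and Schwartz functions are Borel. Their projections are universally measurable, and choices can be made measurably by the Jankov–von Neumann theorem (Kechris 1995). We also use the Mecke formula (Last & Penrose 2017):

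$$
\mathbb E\sum_{\vartheta\in\Pi}\Psi(\vartheta,\Pi)=\int\mathbb E\,\Psi(\vartheta,\Pi\cup\{\vartheta\})\,\rho\,p(F)\,d\vartheta .
$$

### A.2. Dimension per Pixel

An object is *equivariant* if it is a function of $\Pi$ that commutes with integer translations. We use two index sets, $\mathbb Z^d$ and $X\times\{1,\dots,m\}$. Each index is located in a pixel. For an equivariant closed subspace $M$ of either $\ell^2$ space, define

$$
\dim M=\mathbb E\sum_{\iota\text{ located in }Q_0}\|P_Me_\iota\|^2 .
$$

This dimension is additive over orthogonal sums, and $\dim PW(O)=|O|$. Nested subspaces of equal dimension coincide almost surely, since the difference of their projections has zero diagonal.

**Lemma A.1.** *(a) A closed, densely defined, equivariant operator $T$ between these spaces satisfies $\dim(\ker T)^\perp=\dim\overline{\operatorname{ran}T}$.*

*(b) Let $(f_{k,\alpha})$ be an equivariant family in $\ell^2(\mathbb Z^d)$, with $m$ vectors per star and $\sum_{k,\alpha}f_{k,\alpha}(0)^2<\infty$ almost surely. Its closed span has dimension at most $m\rho$. Equality holds if a biorthogonal family exists almost surely.*

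*Proof.* (a) Let $V$ be the partial isometry in the polar decomposition of $T$. The two dimensions are the expected sums of the squared entries of $V$ over the columns, and over the rows, located in $Q_0$. Stationarity and Tonelli's theorem make these equal.

(b) Apply (a) to $Ta=(\langle a,f_{k,\alpha}\rangle)$ on its maximal domain, which contains every $e_i$. The target space has dimension $m\rho$. A biorthogonal family makes the range dense. ∎

The summability condition will always follow from the square integrability of the kernel in use and of its derivatives.

### A.3. Interpolation on the Star Field

**Lemma A.2.** *Let $O$ be open with $|O|>m\rho$. Almost surely:*

*(a) for each $x\in X$, every jet at $x$ is attained by a function in $\mathcal S(O,X\setminus\{x\})$;*

*(b) there is a finite family $\mathcal F\subset\mathcal S(O,X)$ such that*

$$
\max_{f\in\mathcal F}|f(y)|\ge\min\{1,\operatorname{dist}(y,X)\}^2\qquad\text{for all }y\in Q_0.
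$$

*Proof.* Choose $O_1\Subset O$ with $|O_1|>m\rho$. By Lemma A.1(b), the representers of the jets on $X$ fail to span $PW(O_1)$ with positive probability. Multiplying a nonzero orthogonal function by $\kappa_\epsilon$ shows that $\mathcal S(O,X)\neq\{0\}$ with positive probability.

Let $Z$ be the set of common zeros of all the spaces $\mathcal S(O,X\setminus S)$, where $S$ ranges over the finite subsets of $X$. This closed set does not depend on the stars in any bounded region. Kolmogorov's zero–one law, applied to the events that $Z$ meets a closed rational ball, shows that $Z$ is almost surely deterministic. Its law is invariant under all real translations, so it is empty or equal to $\mathbb R^d$. The first paragraph excludes the second case.

Thus every point $y$ has a finite $S$ and an $f\in\mathcal S(O,X\setminus S)$ with $f(y)\ne0$. For (a), take $y=x$ and multiply $f$ by $\prod_{x'\in S\setminus\{x\}}|\cdot-x'|^2$ and by a suitable affine function.

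For (b), compactness gives one finite $S$ and finitely many functions of $\mathcal S(O,X\setminus S)$ with no common zero on $\overline{Q_0}$. Multiply them by a large constant and by $\prod_{x'\in S}|\cdot-x'|^2$. ∎

*Proof of Theorem 3.1.* (i) Lemma A.2(a) with $O=\Omega_0$, together with Eq. (8), gives $a_{k,\alpha}\in\mathcal S(\Gamma)$ such that the vectors

$$
v_{k,\alpha}=\bar\lambda^{1/2}a_{k,\alpha} \tag{9}
$$

are biorthogonal to $(u_{k,\alpha})$. Set $w_{k,\alpha}=Pv_{k,\alpha}$. Uniqueness within $\mathcal T$ is immediate. Let $P_R$ project onto the vectors $u$ of the stars within distance $R$ of $x_k$. Then $\Sigma_k^{(R)}$ is the Gram matrix of the $P_Rv_{k,\alpha}$, and $P_R\to P$ strongly.

(ii) Let $M$ be the closed span of the functions $g(\cdot-x)$, $x\in X$, and their first derivatives. At any density $\rho'<\rho_c$, Lemmas A.1 and A.2 give $\dim M=m\rho'$. By thinning, $\dim M\ge W$ when $\rho\ge\rho_c$. Hence $M=PW(\Omega)$ almost surely. By the Mecke formula, this remains true after any one star is deleted.

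Multiplication by $\bar\lambda^{-1/2}$ is bounded, so each $u_{k,\alpha}$ lies in the closed span of the vectors of the other stars. A diagonal entry of an inverse Gram matrix is the inverse squared distance from one vector to the span of the rest. It therefore tends to infinity. ∎

### A.4. Two Approximation Lemmas

From now on, $\rho<\rho_c$. Lemma A.1 gives $\dim\mathcal T=m\rho$. Put

$$
\mathcal A=\{a\in\mathcal S(\Gamma):\ a^\flat\in\mathcal S(\Omega_0,X)\}.
$$

**Lemma A.3.** *Almost surely, $\bar\lambda^{1/2}\mathcal A$ is dense in $\mathcal T^\perp$.*

*Proof.* Let $M$ be its closure. By Eq. (8), $M\subset\mathcal T^\perp$. The bounded operator $\bar\lambda^{-1/2}P_M$ has $\mathcal A$ in its range, so $\dim M\ge\dim\overline{\mathcal A}$ by Lemma A.1(a). It suffices to prove that $\dim\overline{\mathcal A}\ge1-m\rho$.

Let $O\Subset\Gamma$. By Lemma A.1(b), the vectors $a\in PW(O)$ for which $a^\flat$ has zero jets on $X$ form a space of dimension at least $|O|-m\rho$. We claim that each such $a$ lies in $\overline{\mathcal A}$.

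The part of $a$ with spectrum outside $\Omega$ is a limit of elements of $\mathcal S(\Gamma\setminus\overline\Omega)\subset\mathcal A$. For the other part, note that $a^\flat\kappa_\epsilon\in\mathcal S(\Omega_0,X)$ tends to $a^\flat$ in $L^2$. These functions have spectra in a fixed compact subset of $\Omega_0$, where division by $\overline{\hat g}$ is bounded. This proves the claim. Now let $|O|\to1$. ∎

Let $(f_{k,\alpha})$ be a family determined by the sky, with uniformly bounded norms. Call a random vector *simple* if it has the form

$$
\omega=\sum_{k,\alpha}c_\alpha(\vartheta_k,\Pi)f_{k,\alpha},
$$

where $c$ is bounded and vanishes unless $\vartheta_k$ lies in a fixed compact subset of $(F_-,F_+)\times\mathbb R^d$.

**Lemma A.4.** *Simple vectors are dense in mean square among the square-integrable functions of $\Pi$ that take values in the closed span of the family.*

*Proof.* Suppose that $\omega'$ takes values in that span and is orthogonal to all simple vectors. Take $c_\alpha=\operatorname{sign}\langle\omega',f_{k,\alpha}\rangle$ on each compact set of an exhaustion. Then $\omega'$ is almost surely orthogonal to every $f_{k,\alpha}$, so it is zero. ∎

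## Appendix B. Proof: Performance Bounds for Arbitrary Catalogues

### B.1. Testing the Image

Put $\nu=\hat\mu-\mu$, $\langle x\rangle=1+|x|$ and $q=3d+2K+1$. Let $\Lambda^-$ consist of the pixels at distance more than $\sqrt L$ from $\mathbb Z^d\setminus\Lambda$, so that $|\Lambda^-|\sim N$. Define

$$
\|f\|_*=\max_{|\sigma|\le2}\sup_x\langle x\rangle^q|\partial^\sigma f(x)|,
$$

$$
\Delta_i=\sum_{j\in\mathbb Z^d}\langle j-i\rangle^{-q}|\hat\lambda_j-\lambda_j|+\delta\int\langle x-i\rangle^{-q}\,d(\mu+\hat\mu).
$$

Since $\hat B\le N^{-1}\sum_\Lambda\hat\lambda_j$, we have $\mathbb E|\hat\lambda_j-\lambda_j|\le CN$ for every $j$. For $i\in\Lambda^-$, the pixels outside the frame therefore contribute at most $CNL^{(d-q)/2}\le C\delta$ to $\mathbb E\Delta_i$. With Eq. (5), this gives

$$
\sum_{i\in\Lambda^-}\mathbb E\Delta_i\le C\delta N. \tag{10}
$$

Let $O\Subset\Omega_0$ and $f\in\mathcal S(O)$. Then $f=a^\flat$, where $a\in\mathcal S(\Gamma)$ is the convolution of $f$ with a Schwartz function that depends only on $O$ and $g$. Hence $|a_j|\le C_O\|f\|_*\langle j\rangle^{-q}$. Because $\sum_j a_j=0$, the background cancels, and

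$$
\Big|\int f(x-i)\,d\nu\Big|=\Big|\sum_ja_{j-i}(\hat\lambda_j-\lambda_j)\Big|\le C_O\|f\|_*\Delta_i. \tag{11}
$$

### B.2. The Information in the Image

Fix an open $O\Subset\Omega_0$ with $|O|>m\rho$, and an even $\psi\in\mathcal S(\Omega_0)$ with $\hat\psi=1$ on $O$. Write $\psi_\vartheta=F\psi(\cdot-x)$, and let $U=\sum_{\vartheta\in\Pi}\psi_\vartheta$ be the filtered image.

An *$\eta$-code* is a discrete random variable of finite entropy from which one can compute values $\tilde U_i$ with

$$
\sum_{i\in\Lambda^-}\mathbb E|\tilde U_i-U_i|=O(\eta N).
$$

We write $H$, $h$ and $\mathsf I$ for entropy, differential entropy and mutual information, in nats.

**Lemma B.1.** *As $L\to\infty$ and $\eta\to0$, any two $\eta$-codes satisfy*

$$
\mathsf I(\mathsf C;\mathsf C')\ge(m\rho-o(1))\,N\log(1/\eta).
$$

*In particular, the same lower bound holds for $H(\mathsf C)$.*

*Proof.* Let $\zeta$ be standard Gaussian white noise on $\mathbb Z^d$, independent of everything else. Put

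$$
Y=\sqrt\gamma\,U+\zeta,\qquad \mathsf M(\gamma)=\mathbb E\big(U_0-\mathbb E[U_0\mid Y]\big)^2.
$$

We first show that

$$
\liminf_{\gamma\to\infty}\gamma\,\mathsf M(\gamma)\ge m\rho. \tag{12}
$$

Let $P_\psi$ project onto the closed span of the vectors $\partial_\alpha\psi_{\vartheta_k}$. For $f\in\mathcal S(O)$ we have $\langle f,\psi(\cdot-x)\rangle=f(x)$. By Lemmas A.1 and A.2, the span thus has dimension $m\rho$. The variable $\xi=\sum_i(P_\psi e_0)_i\zeta_i$ consequently satisfies $\mathbb E\xi^2=\mathbb E\zeta_0\xi=m\rho$.

We claim that $\mathbb E[\xi\mid Y]\to0$ in $L^2$. By Lemma A.4, it suffices to treat $\langle\zeta,\omega\rangle$ for a simple vector $\omega=\sum_kc(\vartheta_k,\Pi)\partial_\alpha\psi_{\vartheta_k}$ with one index $\alpha$. For a measurable $\varphi$ with $|\varphi|\le1$, put

$$
\Phi(\vartheta)=\mathbb E\big[\varphi(\sqrt\gamma\,(U+\psi_\vartheta)+\zeta)\mid\Pi\big],\qquad
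b(\vartheta)=\rho\,p(F)\,c(\vartheta,\Pi\cup\{\vartheta\}).
$$

Differentiating the Gaussian shift and applying the Mecke formula gives

$$
\mathbb E\big[\varphi(Y)\langle\zeta,\omega\rangle\big]=\mathbb E\int b\;\gamma^{-1/2}\partial_\alpha\Phi\,d\vartheta .
$$

Here $|\Phi|\le1$ and $|\gamma^{-1/2}\partial_\alpha\Phi|\le\|\partial_\alpha\psi_\vartheta\|\le C$. For any $b'\in C_c^\infty((F_-,F_+)\times\mathbb R^d)$, integration by parts bounds the absolute value of the integral by

$$
C\|b-b'\|_1+\gamma^{-1/2}\|\partial_\alpha b'\|_1 .
$$

The infimum over $b'$ is bounded, does not involve $\varphi$, and tends to zero for each $\Pi$. Hence $\mathbb E[\langle\zeta,\omega\rangle\mid Y]\to0$ in $L^1$. Conditional expectations of a fixed $L^2$ variable have uniformly integrable squares, so the claim follows.

Since $\zeta_0-\mathbb E[\zeta_0\mid Y]=-\sqrt\gamma\,(U_0-\mathbb E[U_0\mid Y])$, we obtain

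$$
m\rho-o(1)=\mathbb E\big[(\zeta_0-\mathbb E[\zeta_0\mid Y])\,\xi\big]\le\sqrt{\gamma\mathsf M(\gamma)\,m\rho}.
$$

This proves Eq. (12).

Now take $\gamma=\eta^{-2}$ and restrict $U$, $Y$ and $\zeta$ to $\Lambda^-$. The identity of Guo, Shamai & Verdú (2005) states that, for a square-integrable input, the derivative of $\mathsf I(U;Y)$ in $\gamma$ is half the total minimum mean-square error. Restricting the observations can only increase this error. Therefore

$$
h(Y)-h(\zeta)\ge\frac{|\Lambda^-|}2\int_0^{\eta^{-2}}\mathsf M(\gamma)\,d\gamma\ge(m\rho-o(1))N\log(1/\eta).
$$

A real variable $V$ has $h(V)\le\log(2e\,\mathbb E|V|)$. Applied to $Y_i-\tilde U_i/\eta$, this and Jensen's inequality show that $h(Y\mid\mathsf C)$ and $h(Y\mid\mathsf C')$ are at most $CN$. Also, $h(Y\mid\mathsf C,\mathsf C')\ge h(\zeta)\ge0$. Thus

$$
\mathsf I(\mathsf C;\mathsf C')\ge\mathsf I(\mathsf C;Y)-\mathsf I(\mathsf C;Y\mid\mathsf C')\ge h(Y)-2CN. \qquad ∎
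$$

### B.3. Excluding False Stars

Call a fitted star an *$r$-stray* if it is farther than $r$ from every true star on the frame.

**Lemma B.2.** *For $r=\delta^{1/5}$, the expected number of $r$-strays is $o(N)$.*

*Proof.* Choose $\eta\sim\sqrt\delta$ with $1/\eta$ an integer, and put $s=\log(1/\eta)$. Divide each pixel, and the flux axis, into *coarse* cells of side $\eta$. Subdivide these into *fine* cells of side $\eta^2$. Let $\mathsf C$ and $\hat{\mathsf C}$ be the unordered lists of true stars on the frame and of fitted stars, rounded to the centres of coarse cells. Let $\hat{\mathsf C}_2$ be the fitted list rounded to fine cells.

*Step 1: the fine digits are incompressible.* By Eqs. (10) and (11), and the rapid decay of $\psi$, the first two lists are $\eta$-codes and the third is an $\eta^2$-code.

Specifying the number of stars in each pixel costs $O(N)$ nats. Each coarse star then costs $ms+O(1)$. So both $H(\mathsf C)$ and $H(\hat{\mathsf C})$ are at most $(m\rho+o(1))Ns$. Lemma B.1 gives

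$$
H(\mathsf C,\hat{\mathsf C})\le(m\rho+o(1))Ns,\qquad H(\hat{\mathsf C}_2)\ge(2m\rho-o(1))Ns.
$$

Consequently,

$$
H(\hat{\mathsf C}_2\mid\mathsf C,\hat{\mathsf C})\ge(m\rho-o(1))Ns. \tag{13}
$$

*Step 2: selecting strays.* Draw a sky $\Pi^\circ$ from the conditional law of $\Pi$ given $\mathsf C$, conditionally independently of everything else. It is again a Poisson sky, and each true star on the frame is within $C\eta$ of its set of positions $X^\circ$. Adding $\Pi^\circ$ to the conditioning does not change the left side of Eq. (13).

Fix $A<\infty$. Call pixel $i$ *good* if the family given by Lemma A.2(b) for $X^\circ-i$ has $\|f\|_*\le A$ for all its members. The probability that a pixel is not good tends to zero as $A\to\infty$.

Fix $\epsilon$ so that multiplication by translates of $\kappa_\epsilon$ takes $\mathcal S(O)$ into $\mathcal S(O')$ for some $O'\Subset\Omega_0$. Fix a large integer $M$ and a residue class of $\mathbb Z^d$ modulo $M$. In each good pixel of $\Lambda^-$ that belongs to this class and contains a stray, select one stray. Let $S$ be the set of their finely rounded positions.

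For $M$ large enough, depending only on $\epsilon$, the matrix $(\kappa_\epsilon(y-y'))_{y,y'\in S}$ has absolute off-diagonal row sums at most $1/2$. Inverting it gives combinations $\chi_y$ of the translates $\kappa_\epsilon(\cdot-y')$, with coefficients of $\ell^1$ norm at most 2, such that $\chi_y(y')=\mathbf 1_{y=y'}$ on $S$.

Let $y\in S\cap Q_i$. Its distance from $X^\circ$ is at least $r/2$. Multiplying $\chi_y$ by a suitable member of the family of pixel $i$, translated to that pixel, gives $f_y\in\mathcal S(O',X^\circ)$ with

$$
|f_y(y)|\ge r^2/4,\qquad f_y=0\ \text{on }S\setminus\{y\},\qquad \|f_y(\cdot+i)\|_*\le CA .
$$

This function depends only on $\Pi^\circ$, $S$ and $y$.

*Step 3: selected fluxes are predictable.* Let $\tilde\mu$ be the finely rounded fit, and write $\tilde\mu=\mu+\nu+(\tilde\mu-\hat\mu)$. The integral of $f_y$ against each term is at most $CA\Delta_i$ in absolute value. For $\mu$ this follows from Taylor's formula, because $f_y$ has zero jets on $X^\circ$ and $\eta^2\sim\delta$. For $\nu$ it is Eq. (11). For the last term it follows from the size of the fine cells. Hence

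$$
\Big|\int f_y\,d\tilde\mu\Big|\le CA\Delta_i .
$$

The only selected flux in this integral is the one at $y$. So $\Pi^\circ$, the selection, the fine positions and the unselected fine fluxes determine that flux to within $CAr^{-2}\Delta_i$.

*Step 4: a shorter description.* Given $\mathsf C$, $\hat{\mathsf C}$ and $\Pi^\circ$, describe $\hat{\mathsf C}_2$ as follows. Go through the fitted stars in the order of their coarse cells. For each, state whether it is selected ($\log2$ nats), its fine position ($ds$ nats) and, if it is not selected, its fine flux ($s$ nats).

For each selected star, then give the integer offset $l$ between its fine flux cell and the predicted cell. Use probabilities proportional to $e^{-r^2|l|}$. The cost is at most

$$
\log(3r^{-2})+r^2|l|\le\tfrac45s+C+CA\Delta_i/\delta .
$$

Expected description length bounds conditional entropy. By Eq. (10),

$$
H(\hat{\mathsf C}_2\mid\mathsf C,\hat{\mathsf C})\le\big(m\,\mathbb E\hat n-\tfrac15\mathbb E|S|\big)s+O_A(N).
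$$

Comparison with Eq. (13) gives $\mathbb E|S|=o(N)$. Sum over the $M^d$ residue classes, and then let $A\to\infty$. The expected number of pixels that contain a stray is $o(N)$.

Finally, (A1) and (A2) imply that pixel $i$ contains at most $C\hat\lambda_i\le C\lambda_i+C|\hat\lambda_i-\lambda_i|$ fitted stars. The second moments of the $\lambda_i$ are bounded. The Cauchy–Schwarz inequality and Eq. (5) therefore give the lemma. ∎

### B.4. Linearization

Let $i_*$ be uniform on $\Lambda^-$ and independent of everything else. Translate all objects so that $i_*$ becomes the origin. The translated sky has the same law for every $L$, and $\Delta_0=O_P(\delta)$ by Eq. (10).

Suppose that a property holds for all stars in $Q_0$ with probability at least $1-\epsilon$. By Cauchy–Schwarz, it fails for at most $(C\sqrt\epsilon+o(1))N$ stars of the frame in expectation. Since $n/N\to\rho$, statements about the stars in $Q_0$ transfer to a typical star.

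Attach each fitted star that is not an $r$-stray to its nearest true star on the frame. With sums over the fitted stars $(F',x')$ attached to star $k$, put

$$
b_k=\Big(\sum F'-F_k,\ \sum F'(x'-x_k)\Big)\in\mathbb R^m .
$$

**Lemma B.3.** *Suppose that $r\to0$ and that the expected number of $r$-strays is $o(N)$. Let $f\in\mathcal S(\Omega_0,X\setminus Q_0)$ be a fixed measurable function of the translated sky. Then*

$$
\int f\,d\nu=\sum_{x_k\in Q_0}b_k\cdot\big(j_{x_k}f+o_P(1)\big)+O_P(r^2)+o_P(\delta). \tag{14}
$$

*Proof.* Before translating, let $Z$ be the set of stray positions. In the space of $L^2$ functions with spectrum in that of $\kappa_\epsilon$, let $P_Z$ project onto the span of the reproducing kernels at $Z$. Its rank is at most $|Z|$. Applying Parseval's identity to an orthonormal basis of its range gives

$$
\sum_{i\in\mathbb Z^d}\|P_Z\kappa_\epsilon(\cdot-i)\|_2^2\le|Z|\sup|\hat\kappa_\epsilon|^2\le C\epsilon^{-2d}|Z| .
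$$

We may thus let $\epsilon\to0$ so slowly that $\|P_Z\kappa_\epsilon(\cdot-i_*)\|_2=o_P(1)$.

Let $\chi$ be the function $(1-P_Z)\kappa_\epsilon(\cdot-i_*)$ in the translated coordinates. It vanishes at every stray. Since it is band-limited, $\chi-\kappa_\epsilon$ and its first two derivatives are uniformly $o_P(1)$. The law of $f$ is fixed, so $\|f\chi-f\|_*=o_P(1)$. With probability as close to one as desired, the spectra of $f$ and $f\chi$ eventually lie in a fixed compact subset of $\Omega_0$. Equation (11) then gives

$$
\int f\,d\nu=\int f\chi\,d\nu+o_P(\delta).
$$

Strays contribute nothing to the integral on the right. For every other fitted star, expand $f\chi$ to first order at the true star to which it is attached. The jets of $f\chi$ vanish on $X\setminus Q_0$. The remainders total at most

$$
Cr^2\|f\chi\|_*\int\langle x\rangle^{-q}d\hat\mu=O_P(r^2). \qquad ∎
$$

*Proof of Theorem 4.1.* Suppose that $r$ satisfies the hypothesis of Lemma B.3. By Lemma A.2(a), we can choose $f$ to isolate any one component of any $b_k$ with $x_k\in Q_0$. The left side of Eq. (14) is $O_P(\delta)$ by Eq. (11). The resulting linear system has matrix $\mathrm{Id}+o_P(1)$, so

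$$
b_k=O_P(\delta+r^2).
$$

A star with $|b_k|<F_-$ has at least one fitted star attached to it. This accounts for $n-o(N)$ distinct fitted stars, with the error measured in expectation. By Eq. (5), only $o(N)$ fitted stars are left over. Hence all but $o(N)$ true stars have exactly one attached star.

Only $o(N)$ true stars have a true neighbour within $2r$. Apart from these, the unique attached star is $\hat\vartheta_k$. This proves the bijection. For the matched stars,

$$
b_k=\big(\hat F_k-F_k,\ \hat F_k(\hat x_k-x_k)\big),
$$

so $|\hat\vartheta_k-\vartheta_k|=O_P(\delta+r^2)$.

It follows that the expected number of $r'$-strays is $o(N)$ whenever $r'/(\delta+r^2)\to\infty$. Starting from Lemma B.2, we can therefore take in turn

$$
r=\delta^{1/5},\quad\delta^{1/3},\quad\delta^{3/5}.
$$

For the last value, $r^2=o(\delta)$, which proves the error bound. Equation (14) now becomes

$$
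\int f\,d\nu=\sum_{x_k\in Q_0}(\hat\vartheta_k-\vartheta_k)\cdot\big(f(x_k),F_k\nabla f(x_k)\big)+o_P(\delta). \tag{15}
$$

For the background, the function $G_L(x)=\sum_{i\in\Lambda}g(i-x)$ is bounded and Lipschitz, uniformly in $L$. The matching gives $N^{-1}\int G_L\,d\nu=o_P(1)$. Averaging $\hat\lambda_i-\lambda_i$ over $\Lambda$ then gives $\hat B-B=o_P(1)$. ∎

## Appendix C. Proof: Optimality of the SWLS and ML Estimators

### C.1. Properties of the Costs

For a candidate with image $\lambda'$, write $J=\sum_iy_i^2$, where $y_i$ has the sign of $I_i-t\lambda_i'$. Both costs satisfy

$$
\big|\sqrt{I_i}-\sqrt{t\lambda_i'}\big|\le|y_i|+1,\qquad
y_i^2\le(I_i-t\lambda_i')^2\max\Big\{\frac2{t\lambda_i'},\frac1{\max(I_i,1)}\Big\}. \tag{16}
$$

For SWLS these are immediate. For ML they follow from $\log x\le x-1$.

Put $D_i=\sqrt{t/\lambda_i}\,(\lambda_i'-\lambda_i)$. Since $t\lambda_i\ge tB\to\infty$, Taylor's formula gives

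$$
y_i=z_i-D_i+o(1) \tag{17}
$$

uniformly for bounded $z_i$ and $D_i$. Given the sky, each moment of $z_i$ and of $t/\max(I_i,1)$ is uniformly bounded.

### C.2. The Minimum Cost

**Lemma C.1.** $\mathbb EJ_n\le(1-m\rho+o(1))N$.

*Proof.* Fix $\epsilon>0$. By Lemma A.4, choose a simple vector $\omega=\sum c_\alpha(\vartheta_k,\Pi)u_{k,\alpha}$ with $\mathbb E\|\omega-Pe_0\|^2\le\epsilon$. Then

$$
\mathbb E\|e_0-\omega\|^2\le1-m\rho+\epsilon .
$$

Let $c^i$ and $\omega^i$ be the same objects with pixel $i$ as origin. Let $\bar z_i$ be $z_i$ clipped to $[-t^{1/10},t^{1/10}]$. Keep the true background, and move each star of the frame to

$$
\vartheta_k'=\vartheta_k+t^{-1/2}\sum_{i\in\Lambda^-}c^i(\vartheta_k,\Pi)\,\bar z_i .
$$

Each sum has boundedly many nonzero terms. The stars that move have fluxes bounded away from $F_\pm$ and positions far from the edge. So this is a candidate with $n$ stars once $L$ and $t$ are large.

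Because $g$ is integrable and band-limited, it equals its convolution with a Schwartz function. The suprema of $g$ and its first two derivatives over unit balls are therefore bounded and integrable functions of the centre. Minkowski's inequality, applied conditionally on the sky, shows that each moment of $\sqrt t\,(\lambda_j'-\lambda_j)$ is uniformly bounded. By Eq. (16), the same holds for $y_j$.

At $j=i_*$ we have $\bar\lambda_j-\lambda_j=o_P(1)$. Taylor's formula and Eq. (17) give

$$
y_j=\sum_{i\in\Lambda^-}(e_i-\omega^i)(j)\,z_i+o_P(1).
$$

Given the sky, the $z_i$ are independent, centred and of unit variance. By stationarity, the second moment of the sum is at most $\mathbb E\|e_0-\omega\|^2$. Uniform integrability yields $\limsup\mathbb Ey_{i_*}^2\le1-m\rho+\epsilon$. The pixels outside $\Lambda^-$ contribute $o(N)$. Let $\epsilon\to0$. ∎

### C.3. Proof of Theorem 5.1

*Step 1: reduction.* Outside an event of probability $o(1)$, Eq. (3) holds with deterministic $o(N)$ terms. On that event, replace the fit by the truth. This does not affect the conclusions. The cost of the truth divided by $N$ is bounded in $L^2$, so Lemma C.1 gives

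$$
\mathbb E(\hat n-n)_+=o(N),\qquad\mathbb E\hat J\le(1-m\rho+o(1))N. \tag{18}
$$

From here on, $y$ and $D$ refer to the fit. By Eq. (16),

$$
|I_i-t\hat\lambda_i|\le(|y_i|+1)\big(2\sqrt{I_i}+|y_i|+1\big). \tag{19}
$$

Summing and using Cauchy–Schwarz proves Eq. (5) with $\delta=t^{-1/2}$. Theorem 4.1 and Eq. (15) therefore apply.

*Step 2: the local limit.* Set $z_i=D_i=0$ outside $\Lambda$, and translate $i_*$ to the origin. The triples $(\Pi,z,D)$ are tight, with the product topology on sequences. Consider any subsequential weak limit $(\Pi,z^\infty,D^\infty)$. It is stationary under $\mathbb Z^d$, and $z^\infty$ is standard Gaussian white noise independent of $\Pi$. By Eqs. (17) and (18) and Fatou's lemma,

$$
\mathbb E(z_0^\infty-D_0^\infty)^2\le1-m\rho. \tag{20}
$$

The marginal law of $\Pi$ is fixed. By Lusin's theorem, the convergence thus holds jointly with any fixed measurable function of $\Pi$. If $a\in\mathcal S(\Gamma)$ is such a function, then, jointly with the triple,

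$$
\sqrt t\int a^\flat\,d\nu=\sqrt t\sum_ja_j(\hat\lambda_j-\lambda_j)\ \Longrightarrow\ \sum_j\bar\lambda_j^{1/2}a_jD_j^\infty . \tag{21}
$$

Indeed, the terms with $|j|>R$ total at most $\sqrt t\,\Delta_0\sup_{|j|>R}\langle j\rangle^q|a_j|$, and $\sqrt t\,\Delta_0$ is tight. For $a\in\mathcal A$, Eq. (15) shows that the limit in Eq. (21) is zero.

*Step 3: identifying the limit.* Put $P^\perp=1-P$ and $\xi=\sum_i(P^\perp e_i)(0)\,z_i^\infty$. Then

$$
\mathbb E\xi^2=\mathbb Ez_0^\infty\xi=1-m\rho .
$$

We show that $\mathbb ED_0^\infty\xi=0$.

By Lemma A.3, we can approximate $P^\perp e_0$ in mean square by a measurable $v\in\bar\lambda^{1/2}\mathcal A$. Setting $v=0$ on an event of small probability, we may also assume that $|v(j)|\le C\langle j\rangle^{-d-1}$ for a deterministic $C$. Let $v^i$ be the same object with pixel $i$ as origin. Step 2 and stationarity give

$$
0=\mathbb E\Big[z_0^\infty\sum_jv(j)D_j^\infty\Big]=\mathbb E\Big[D_0^\infty\sum_iv^i(0)z_i^\infty\Big].
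$$

The sums converge absolutely in mean, because $D_0^\infty\in L^2$ by Eq. (20). Moreover,

$$
\mathbb E\Big(\sum_iv^i(0)z_i^\infty-\xi\Big)^2=\mathbb E\|v-P^\perp e_0\|^2,
$$

which can be made arbitrarily small. Hence $\mathbb ED_0^\infty\xi=0$. Together with Eq. (20), this yields

$$
\mathbb E(z_0^\infty-D_0^\infty-\xi)^2=\mathbb E(z_0^\infty-D_0^\infty)^2-(1-m\rho)\le0 .
$$

By stationarity, almost surely

$$
D_j^\infty=\sum_i(Pe_i)(j)\,z_i^\infty\qquad\text{for all }j. \tag{22}
$$

*Step 4: individual stars.* For each star in $Q_0$, take $a=a_{k,\alpha}$ from Eq. (9). By Eqs. (8) and (15), the left side of Eq. (21) equals $\sqrt t\,(\hat\vartheta_k-\vartheta_k)_\alpha+o_P(1)$. By Eq. (22), its limit is

$$
\sum_i(Pv_{k,\alpha})(i)\,z_i^\infty=\sum_iw_{k,\alpha}(i)\,z_i^\infty .
$$

The variable $\sum_{i\in\Lambda}w_{k,\alpha}(i)z_i$ converges jointly to the same limit, since the conditional variance of its tail is bounded by the tail of $\sum_i w_{k,\alpha}(i)^2$. The difference of the two therefore tends to zero in probability. Every subsequence has a further subsequence on which this argument applies, so Eq. (6) follows.

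Given the sky and $k$, the sum in Eq. (6) is a combination of independent standardized Poisson variables whose means before standardization are at least $tB$. Its covariance is $\Sigma_k+o_P(1)$. Also, $\Sigma_k^{-1}$ is at most the Fisher matrix of star $k$ alone, which is bounded. Expanding the conditional characteristic function proves Eq. (7) and its conditional form. ∎

### C.4. Proof of Corollary 5.2

The minimizers exist by lower semicontinuity and compactness, since $J\ge0$ and $J\to\infty$ as $B'\to\infty$.

(a) With probability tending to one, $|n-\rho N|\le N^{2/3}$. On this event, $\hat n\le n+2N^{2/3}$ and $\hat J\le J_n$.

(b) Minimality gives

$$
\hat J+\beta\hat n\le J_n+\beta n. \tag{23}
$$

Since $J_n=O_P(N)$ and $\beta\to\infty$, we obtain $\hat n\le n+o_P(N)$.

With probability tending to one, the truth has cost at most $N\log t$. On this event, choose a candidate with the fewest stars among those with $J\le N\log t$. Otherwise choose the truth. Its number of stars $n_*$ is at most $n$. By Eq. (19), it satisfies Eq. (5) with $\delta=\sqrt{(\log t)/t}$. Theorem 4.1 therefore gives a deterministic sequence $\epsilon_L\to0$ such that $n_*\ge n-\epsilon_LN$ with probability tending to one.

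Take any $\beta\to\infty$ with $\beta=o(\log t)$ and $\beta\epsilon_L\to0$. By Eq. (23), $\hat J\le N\log t$ with probability tending to one, so that $\hat n\ge n_*$. A second use of Eq. (23) gives $\hat J\le J_n+\beta\epsilon_LN=J_n+o(N)$ with probability tending to one. ∎
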